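\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Saddle-point Algorithms for Online Convex Optimization\\ with Long-term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jenatton, Huang and Archambeau showed that a saddle-point algorithm with a quadratic penalty on the multiplier has regret $O(T^\beta)$ and cumulative constraint violation $O(T^{1-\beta/2})$ for $\beta\in[1/2,1)$. They asked whether another penalty would do better, and they proposed data-dependent step sizes as a further extension. We determine, up to constant factors, what these changes can achieve. If the primal step sizes are fixed in advance, no choice of multipliers improves the trade-off, even in the plane. If the penalty remains quadratic, no deterministic learner fed with gradients of the Lagrangian improves it. If both are changed, and the multiplier follows stable gradient ascent with a regular schedule, the optimal violation is $\Theta(T^{(3-\beta)/4})$. This is $T^{5/8}$ at regret $\sqrt T$, and an elastic-net penalty attains it. Finally, we characterize the Lyapunov functions of the cumulative violation that can deliver a given guarantee. It follows that the $\sqrt T\log T$ violation of Sinha and Vaze cannot be improved by any other such function, paired with any such learner.
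\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner repeatedly chooses a point $x_t$ and then suffers a convex loss $f_t(x_t)$. Its performance over $T$ rounds is compared with that of the best point of a convex set $\Xcal$:
\[
\Reg=\sum_{t=1}^T f_t(x_t)-\min_{x\in\Xcal}\sum_{t=1}^T f_t(x).
\]
Projected gradient descent has regret $O(\sqrt T)$~\cite{Zinkevich}. When $\Xcal=\{g\le0\}$ is hard to project onto, Mahdavi, Jin and Yang~\cite{Mahdavi} proposed to play in an enclosing ball and to control only the long-term violation $\sum_t g(x_t)$. Their algorithm takes one gradient step per round on a Lagrangian $f_t+\lambda_tg$, and has regret $O(\sqrt T)$ and violation $O(T^{3/4})$.

Jenatton, Huang and Archambeau~\cite{Jenatton} extended this guarantee to regret $O(T^{\max\{\beta,1-\beta\}})$ and violation $O(T^{1-\beta/2})$. They run gradient descent--ascent on
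\begin{equation}\label{eq:lagr}
\mathcal L_t(x,\lambda)=f_t(x)+\lambda g(x)-\theta_t\phi(\lambda)
\end{equation}
with $\phi(\lambda)=\lambda^2/2$. Their discussion asks for a better penalty $\phi$, and derives a differential inequality that $\phi$ must satisfy for their proof to apply. It also suggests coordinate-wise adaptive step sizes in the manner of~\cite{McMahan,Duchi}.

The same exponents reappeared with a different multiplier in~\cite{Yuan}. Smaller violations are known under Slater-type conditions~\cite{YuNeelyWei,Hutchinson}, or when a convex program involving $g$ is solved in every round~\cite{YuNeely,Yi}. Without either, the best first-order guarantee we know of is due to Sinha and Vaze~\cite{Sinha}. They combine AdaGrad steps with an exponential Lyapunov function and obtain regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$, even for time-varying constraints. Anytime and stochastic versions with the same rates appear in~\cite{Sarkar,YuLeeLee}.

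Less is known about lower bounds. A general $\Omega(\sqrt T)$ bound for time-varying constraints is given in~\cite{Sinha}. Other bounds concern one algorithm with one tuning: $\Omega(\sqrt T\log T)$ for the algorithm of Sinha and Vaze~\cite{Vaze}, and $\Omega(T^{(d-1)/(2d)})$ for a projection-based method in dimension $d$~\cite{Balasundaram}. These results leave open what a different penalty, Lyapunov function or step size could achieve.

\medskip\noindent\textbf{Contributions:} We prove lower bounds that hold over entire families of these choices, and each is matched up to a constant (Table~\ref{tab:main}). Neither of the two extensions proposed in~\cite{Jenatton} helps on its own. Together they lower the violation at regret $\sqrt T$ from $T^{3/4}$ to $T^{5/8}$, and no further. We also prove a converse to the Lyapunov analysis of~\cite{Sinha}, which shows that the differential inequality behind that analysis is necessary. Our main tool is a construction in which part of the loss gradient cancels against $\lambda_t$ times part of the constraint gradient. The cancelled part is invisible to any learner that receives only their sum.

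\section{Online Convex Optimization with Long-term Constraints}

\subsection{Preliminaries}

We normalize the radius and the Lipschitz constants to one. Let $\Bcal$ be the Euclidean unit ball of $\Real^d$, let $\Pi$ be the projection onto it, and write $[a]_+=\max\{a,0\}$. An \emph{instance} consists of convex $1$-Lipschitz functions $f_1,\dots,f_T,g$ on $\Real^d$ such that $\Xcal=\{x\in\Bcal:g(x)\le0\}$ is nonempty. As in~\cite{Jenatton,Sinha}, the symbol $\nabla$ denotes an arbitrary subgradient. The instance specifies which subgradient is returned at each point in each round. The constraint does not change with time, and we abbreviate
\[
g_t=g(x_t),\qquad Q_t=\sum_{s\le t}[g_s]_+ .
\]

Our upper bounds are obtained by running the algorithms on $[g]_+$. This function defines the same set $\Xcal$, dominates $g$, and takes values in $[0,2]$ on $\Bcal$. The instances that force a large violation have $g\ge0$ on $\Bcal$, so our theorems hold for both $\sum_tg_t$ and $Q_T$. For these instances, replacing $g$ by $\max\{g,\|x\|-1\}$ changes nothing on $\Bcal$ and gives $\{g\le0\}\subseteq\Bcal$, as assumed in~\cite{Jenatton}.

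\subsection{Problem Statement}

A \emph{Lagrangian method} consists of a primal learner and a multiplier rule. Both are deterministic and may depend on $T$. In round $t$:
\begin{itemize}
\item the primal learner plays $x_t\in\Bcal$;
\item the rule computes $\lambda_t\ge0$ from $g_1,\dots,g_t$;
\item the primal learner receives $f_t(x_t)$, $g_t$, $\lambda_t$ and $v_t=\nabla f_t(x_t)+\lambda_t\nabla g(x_t)$.
\end{itemize}
The primal learner has unlimited memory and computation. It may, for example, use diagonal or full-matrix step sizes, momentum, or mirror maps. We say that a method \emph{achieves} $(R,V)$ if $\Reg\le R$ and $\sum_tg_t\le V$ on every instance in $\Real^d$. Throughout, $R\ge1$. Given $R$, we seek the smallest achievable $V$.

\section{Tight Bounds for Algorithms based on a Saddle-point Formulation}

The usual primal learner is projected gradient descent,
\begin{equation}\label{eq:ogd}
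x_1=0,\qquad x_{t+1}=\Pi(x_t-\eta_tv_t).
\end{equation}
Its steps are \emph{predetermined} if the numbers $\eta_t\ge0$ do not depend on the instance. By \emph{AdaGrad} we mean~\eqref{eq:ogd} with $\eta_t=\sqrt2\,(\sum_{s\le t}\|v_s\|^2)^{-1/2}$, with no move while the sum is zero.

We study two families of multiplier rules. The first is the one proposed in~\cite{Jenatton}. For a differentiable convex $\phi$ on $\Real_+$, \emph{dual ascent} on~\eqref{eq:lagr} is
\begin{equation}\label{eq:ascent}
\lambda_1=0,\qquad \lambda_{t+1}=\big[\lambda_t+\mu_t\big(g_t-\theta_t\phi'(\lambda_t)\big)\big]_+ .
\end{equation}
We call it \emph{regular} if the following hold:
\begin{itemize}
\item each map $\lambda\mapsto\lambda-\mu_t\theta_t\phi'(\lambda)$ is nondecreasing;
\item $0\le\theta_t\le\theta_s$ and $0<(s/t)\mu_s\le\mu_t\le2\mu_s$ whenever $s\le t$.
\end{itemize}
The first requirement is the standard stability condition that the step be at most the inverse smoothness constant. The second admits every schedule $\mu_t\propto t^{-a}$ with $a\in[0,1]$. The rule of~\cite{Jenatton}, where $\phi=\lambda^2/2$, $\theta_t=6t^{-\beta}$ and $\mu_t=1/(\theta_t(t+1))$, is regular.

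The second family consists of the \emph{potential rules}
\[
\lambda_t=\Lambda(Q_t),\qquad \Lambda:\Real_+\to\Real_+\text{ nondecreasing}.
\]
These are the rules of~\cite{Sinha}, where $\Lambda$ is the derivative of a convex Lyapunov function.

\subsection{Main Results}

Our first result shows that the penalty cannot help while the primal steps are predetermined. Here the multipliers need not follow any rule, and may depend on the entire instance.

\begin{theorem}\label{thm:fixed}
Let $d\ge2$. If~\eqref{eq:ogd} with predetermined steps and arbitrary multipliers $\lambda_t\ge0$ achieves $(R,V)$, then $V\ge T/(14\sqrt R)$.
\end{theorem}

This covers the gradient methods of~\cite{Mahdavi,Jenatton,Yuan,YuNeelyWei,Hutchinson}, started at the origin and applied to a single constraint $g$, under every tuning. The next theorem leaves the primal learner free.

\begin{theorem}\label{thm:ascent}
Let $d\ge2T+2$ and $R\le T/(200(1+\ln T)^2)$. Suppose that some primal learner achieves $(R,V)$ with a regular dual ascent rule.
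\begin{itemize}
\item[(a)] Whatever the penalty, $V\ge T^{3/4}R^{-1/4}/260$.
\item[(b)] If $\phi(\lambda)=\lambda^2/2$, then $V\ge T/(34\sqrt R)$.
\end{itemize}
Conversely, let $d$ be arbitrary, let $\sqrt T\le R\le T$, and put $\tau=(RT)^{-1/4}$.
\begin{itemize}
\item[(c)] AdaGrad achieves $(103R,\ 59\,T^{3/4}R^{-1/4})$ with the regular rule given by
\[
\phi(\lambda)=\frac{\lambda^2}{2}+\frac{\lambda}{\tau},\qquad \theta_t=\tau^2,\qquad \mu_t=R\tau^2 .
\]
\end{itemize}
\end{theorem}

For potential rules we can assess each $\Lambda$ individually. Given $U\ge\sqrt T$, define the capped rule and its integral,
\[
\Lambda_U(q)=\min\{\Lambda(q),T/U\},\qquad \Phi_U(q)=\int_0^q\Lambda_U .
\]
For $K\ge1$, consider the following conditions:
\begin{itemize}
\item[\textbf{(C1)}] $\Lambda(U)\ge T/U$.
\item[\textbf{(C2)}] $\sqrt T\,\Lambda_U(q)\le K\big(R+\Phi_U(q)\big)$ for all $q\ge0$.
\end{itemize}
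Condition \textbf{C1} asks the multiplier to become large enough to enforce a constraint of slope $U/T$. Condition \textbf{C2} limits how quickly it may get there.

\begin{theorem}\label{thm:potential}
Let $\Lambda$ be a potential rule.
\begin{itemize}
\item[(a)] Let $d\ge2T+2$, and suppose that some primal learner achieves $(R,V)$ with $\Lambda$. If $V\le T/128$, then $U=8V$ is at least $\sqrt T$, and \textbf{C1} and \textbf{C2} hold with $K=220$. In all cases,
\[
V\ge \frac{\sqrt T\,\ln(T/R)}{3520}.
\]
\item[(b)] If \textbf{C1} and \textbf{C2} hold, then AdaGrad with $\lambda_t=\Lambda_U(Q_t/(3K))$ achieves $\big(3\sqrt T+3KR,\ (3K+8)U\big)$ in every dimension.
\end{itemize}
\end{theorem}

Part (b) is the argument of~\cite{Sinha}, written for a general $\Lambda$. The new statement is part (a).

Table~\ref{tab:main} collects these results for $R\asymp T^\beta$. If regret and violation are balanced, the first two rows give the rate $T^{2/3}$ of~\cite{Jenatton}, and the third gives $T^{3/5}$.

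\begin{table}[t]
\centering
\begin{tabular}{l|l|c|c|l}
Primal learner & Multiplier & Optimal $V$ & $\beta=1/2$ & Attained by\\ \hline\hline
predetermined steps & arbitrary & $T^{1-\beta/2}$ & $T^{3/4}$ & \cite{Jenatton}\\
arbitrary & regular ascent, $\phi=\lambda^2/2$ & $T^{1-\beta/2}$ & $T^{3/4}$ & \cite{Jenatton}\\
arbitrary & regular ascent, any $\phi$ & $T^{(3-\beta)/4}$ & $T^{5/8}$ & Theorem~\ref{thm:ascent}(c)\\
arbitrary & any potential rule & $\sqrt T\log T$ & $\sqrt T\log T$ & \cite{Sinha}
\end{tabular}
\caption{Order of the optimal dimension-free violation at regret $O(T^\beta)$, for fixed $\beta\in[1/2,1)$. All four lower bounds are proved here.}
\label{tab:main}
\end{table}

\subsection{Analysis and Proofs}

We first give the planar example behind Theorem~\ref{thm:fixed}. It uses the classical zigzag of subgradient steps in a narrow ravine~\cite{Shor}. Small regret forces large steps along the loss gradient, and undoing these steps requires crossing the ravine many times. Write $x=(y,z)$; any further coordinates remain zero.

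\begin{lemma}\label{lem:wedge}
Suppose that~\eqref{eq:ogd} with predetermined steps has regret at most $R$ for all losses under the constraint $\max\{\|x\|-1,-1/4\}$. Let $\varepsilon\in(0,1]$, let $f_t(y,z)=y$, and let $g$ differ by a constant from
\[
g^\varepsilon(y,z)=\tfrac12\big(|z|+\varepsilon|y-\tfrac12|\big),
\]
with subgradients of the form $(\pm\varepsilon,\pm1)/2$. Then, for any multipliers,
\[
\sum_{t=1}^Ty_t\le12R\varepsilon Z,\qquad\text{where } Z=\sum_{t=1}^T|z_t| .
\]
\end{lemma}

\begin{proof}
Let $n=\lceil2R\rceil\le3R$. We claim that the steps sum to at least $1/2$ on every block of $n$ consecutive rounds. Otherwise, take the loss $y$ on that block and the loss zero elsewhere, with the constraint $\max\{\|x\|-1,-1/4\}$. Until the block ends, the iterates have norm less than $1/2$, and there the constraint gradient vanishes. The regret against $(-1,0)$ then exceeds $n/2\ge R$, a contradiction.

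Now consider the stated instance. Put $h_t=\eta_t\lambda_t/2$, and let $c_t\ge1$ be the factor by which $\Pi$ divides in round $t$. Then
\[
c_tz_{t+1}=z_t\pm h_t,\qquad c_ty_{t+1}\le y_t-\eta_t+\varepsilon h_t .
\]
The first relation gives $h_t/c_t\le|z_t|+|z_{t+1}|$. The second therefore gives $y_{t+1}\le[y_t-\eta_t]_++k_t$, where $k_t=\varepsilon(|z_t|+|z_{t+1}|)$. By induction, for $s\le t$,
\[
y_t\le\Big[y_s-\sum_{i=s}^{t-1}\eta_i\Big]_++\sum_{i=s}^{t-1}k_i .
\]
For $s=\max\{1,t-2n\}$ the first term vanishes, either because $y_1=0$ or because the steps sum to at least $1\ge y_s$. Summing over $t$ gives $\sum_ty_t\le2n\sum_{i<T}k_i\le4n\varepsilon Z$.
\end{proof}

In the next four lemmas, we fix a Lagrangian method that achieves $(R,V)$ in dimension $d\ge2T+2$. We build instances by simulating the method and checking that all simulated feedback agrees with the final instance. Since the method is deterministic, its run on that instance is the simulated one. A \emph{fresh} vector is a unit vector orthogonal to all points played and all fresh vectors chosen so far. We never need more than $T+2$ of them, so the dimension suffices.

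The first lemma shows that small multipliers force violation.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $\varepsilon\in(0,1]$, and let $\ell_1,\ell_2,\dots$ be the multipliers that the rule produces on the constant input $g_t=\varepsilon$. If $n\le T$ and $\varepsilon\ell_t\le1$ for all $t\le n$, then $V\ge n\varepsilon$.
\end{lemma}

\begin{proof}
For $n$ rounds, report $f_t(x_t)=0$, $g_t=\varepsilon$ and $v_t=0$. Then choose a fresh $w$. The feedback agrees with $g(x)=\varepsilon(1-\ip wx)$ and $f_t(x)=\varepsilon\ell_t\ip wx$ for $t\le n$. Take $f_t=0$ afterwards. The point $w$ is feasible and $g\ge0$ on $\Bcal$, so the violation is at least $n\varepsilon$.
\end{proof}

The key lemma shows that large multipliers force regret.

\begin{lemma}[Masking]\label{lem:mask}
Consider an instance with $g=g^0+[h]_+$, where $g^0\ge0$ and $h$ are convex. Assume that $f_t$, $g^0$ and $g^0+h$ are $(\sqrt3/2)$-Lipschitz and depend only on the projection of $x$ onto a subspace $W$ of dimension at most $T+1$. Let $x^0\in W$ satisfy $\|x^0\|^2\le3/4$, $g^0(x^0)=0$ and $h(x^0)\le-\gamma$, where $0<\gamma\le1/4$. Then the run on this instance satisfies
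\[
R\ge\sum_{t=1}^T\big(f_t(x_t)-f_t(x^0)\big)+\sum_{t:\,h(x_t)>0}\min\{\gamma\lambda_t,\tfrac14\}.
\]
\end{lemma}

\begin{proof}
Let $u$ be a unit vector orthogonal to $W$ and to $x_1,\dots,x_T$. Put $b_t=\min\{2\gamma,1/(2\lambda_t)\}$ if $h(x_t)>0$, with $1/0=\infty$, and put $b_t=0$ otherwise. Define
\[
\tilde g(x)=g^0(x)+\big[h(x)+2\gamma|\ip ux|\big]_+,\qquad
\tilde f_t(x)=f_t(x)-\lambda_tb_t\ip ux .
\]
These functions are convex. They are $1$-Lipschitz because $u\perp W$ and both $2\gamma$ and $\lambda_tb_t$ are at most $1/2$. At the played points they agree with $g$ and $f_t$.

Let $s_t$ be the subgradient of $g$ returned in round $t$. We claim that $s_t+b_tu$ is a subgradient of $\tilde g$ at $x_t$. If $h(x_t)\le0$, this follows from $\tilde g\ge g$. If $h(x_t)>0$, then $g=g^0+h$ near $x_t$, so $s_t$ is a subgradient of $g^0+h$. The claim then follows from $\tilde g\ge g^0+h+b_t\ip u\cdot$, which is an equality at $x_t$.

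With these subgradients, the terms in $u$ cancel in $v_t$. Hence the method has the same run on $(\tilde f_t,\tilde g)$. The point $x^\star=x^0+u/2$ lies in $\Bcal$ and satisfies $\tilde g(x^\star)=0$ and $\tilde f_t(x^\star)=f_t(x^0)-\lambda_tb_t/2$. The regret against $x^\star$ is the stated right-hand side.
\end{proof}

To apply Lemma~\ref{lem:mask}, we keep $h$ positive at the played points using the resisting oracle of Nemirovski and Yudin~\cite{Nemirovski}. Given a window $I=\{s,\dots,s+N-1\}\subseteq\{1,\dots,T\}$, choose a fresh $e_j$ just after $x_{s+j-1}$ is played, and set
\[
m(x)=\max_{j\le N}\ip{e_j}x,\qquad \bar x=-\frac1{2\sqrt N}\sum_{j\le N}e_j .
\]
Then $m(x_t)=0$ for $t<s$. For $t\in I$ we have $m(x_t)=\max_{j\le t-s+1}\ip{e_j}{x_t}\ge0$, so the value and a subgradient are determined by the vectors already chosen. Also $\|\bar x\|=1/2$ and $m(\bar x)=-1/(2\sqrt N)$. We call $m$ the \emph{hidden maximum} of the window.

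\begin{lemma}\label{lem:window}
Let $I$ be a window of length $N$ and let $\varepsilon=1/(24\sqrt N)$. There are an instance with $g\ge0$ and a set $J\subseteq I$ such that $g_t\ge2\varepsilon$ for $t\in J$ and
\[
R\ge\frac{|I\setminus J|}8+\sum_{t\in J}\min\{\varepsilon\lambda_t,\tfrac14\}.
\]
\end{lemma}

\begin{proof}
Before the window, report zero values and $v_t=0$. Then choose a fresh $w$, build the hidden maximum $m$ of $I$, and answer according to
\[
g^0=0,\qquad h(x)=\tfrac12m(x)+12\varepsilon\ip wx-\varepsilon,\qquad
f_t(x)=\tfrac12\big[\tfrac12-\ip wx\big]_+\quad(t\in I),
\]
with $f_t=0$ outside $I$. Before the window $h(x_t)=-\varepsilon$, so the earlier feedback is consistent. Since $12\varepsilon\le1/2$, the function $h$ is $(1/\sqrt2)$-Lipschitz.

Let $J=\{t\in I:\ip w{x_t}\ge1/4\}$. Then $h(x_t)\ge2\varepsilon$ on $J$, and $f_t(x_t)\ge1/8$ on $I\setminus J$. The point $x^0=\bar x+w/2$ has $\|x^0\|^2=1/2$, $f_t(x^0)=0$ and $h(x^0)=-6\varepsilon+6\varepsilon-\varepsilon=-\varepsilon$. Apply Lemma~\ref{lem:mask} with $\gamma=\varepsilon$.
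\end{proof}

The next instance also uses cancellation, in order to raise the multiplier to a prescribed level $b$.

\begin{lemma}\label{lem:twophase}
Let $\gamma=1/(8\sqrt T)$, $\varepsilon\in[0,1/4]$ and $b\ge0$, with $\varepsilon b\le1/4$. There is an instance with the following properties, where $n$ is the first round with $\lambda_n\ge b$, and $n=T+1$ if there is none. We have $g_t\ge\gamma$ for all $t$, we have $g_t\ge\varepsilon$ for $t<n$, and
\[
R\ge\sum_{t=1}^T\min\{\gamma\lambda_t,\tfrac14\}-\varepsilon\sum_{t<n}\lambda_t .
\]
In particular, $V\ge\sqrt T/8$.
\end{lemma}

\begin{proof}
Build the hidden maximum $m$ of $\{1,\dots,T\}$ and put $h=\gamma+m/2$. In each round, report $g_t=\varepsilon+h(x_t)$ and compute $\lambda_t$. As long as $\lambda_t<b$, report $f_t(x_t)=0$ and $v_t=\lambda_t\nabla h(x_t)$. When $\lambda_n\ge b$ is observed, or after round $T$ if this never happens, choose a fresh $w$. From then on, answer according to
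\[
g^0(x)=\big[\varepsilon-2\varepsilon\ip wx\big]_+,\qquad
f_t(x)=2\varepsilon\lambda_t\ip wx\quad(t<n),\qquad f_t=0\quad(t\ge n).
\]
All earlier feedback is consistent, because $w$ is orthogonal to the points already played and its two contributions to $v_t$ cancel. The functions $f_t$ and $g^0$ are $(1/2)$-Lipschitz, and $g^0+h$ is $(1/\sqrt2)$-Lipschitz.

We have $h(x_t)\ge\gamma$ in every round. At $x^0=\bar x+w/2$ we have $g^0=0$ and $h=-\gamma$, and $f_t(x_t)-f_t(x^0)=-\varepsilon\lambda_t$ for $t<n$. Apply Lemma~\ref{lem:mask}.
\end{proof}

The upper bounds need only the standard AdaGrad estimate~\cite{McMahan,Duchi}, used as in~\cite{Sinha}.

\begin{lemma}\label{lem:ada}
For any multipliers $\lambda_t\ge0$, AdaGrad satisfies
\[
\Reg+\sum_{t=1}^T\lambda_tg_t\le3\sqrt T+3\Big(\sum_{t=1}^T\lambda_t^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $x^\star\in\Xcal$ be optimal. By convexity, the left-hand side is at most $\sum_t\ip{v_t}{x_t-x^\star}$. Discard any initial rounds with $v_t=0$. The usual analysis of gradient descent with nonincreasing steps bounds this sum by $2/\eta_T+\frac12\sum_t\eta_t\|v_t\|^2\le2\sqrt2\,(\sum_t\|v_t\|^2)^{1/2}$. Finally, $\|v_t\|\le1+\lambda_t$.
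\end{proof}

We can now prove the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Apply Lemma~\ref{lem:wedge} with $g=g^\varepsilon$ and $\varepsilon=(12R)^{-1/2}$. Then
\[
2V\ge Z+\varepsilon\Big(\frac T2-\sum_ty_t\Big)\ge\frac{\varepsilon T}2+(1-12R\varepsilon^2)Z=\frac{\varepsilon T}2 .
\]
The result follows because $4\sqrt{12}<14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ascent}(a)]
The idea is that a rule which reaches $1/\varepsilon$ within $T$ rounds must reach a level of order $N/(\varepsilon T)$ within some window of $N\asymp\varepsilon^{-2}$ rounds. On that window, Lemma~\ref{lem:window} gives regret of order $N^2/T$.

Set
\[
n=\lfloor T/2\rfloor,\qquad N=\lceil12\sqrt{RT}\rceil,\qquad
\varepsilon=\frac1{24\sqrt N},\qquad \Delta=\frac N{64\varepsilon T}.
\]
The assumption on $R$ implies $T\ge200$ and $164R\le N\le T/(1+\ln T)\le n$. Also $\Delta\le1/(4\varepsilon)$. Since $n\ge T/3$ and $N\le13\sqrt{RT}$, we have $n\varepsilon\ge T^{3/4}R^{-1/4}/260$. We suppose that $V<n\varepsilon$ and derive a contradiction.

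\emph{Step 1: comparison with the level $\Delta$.} Put $p_t=\theta_t\phi'(\Delta)$ and $\delta_t=[\Delta-\lambda_t]_+$. The right-hand side of~\eqref{eq:ascent} is nondecreasing in $\lambda_t$, and $\phi'$ is nondecreasing. Replacing $\lambda_t$ by $\max\{\lambda_t,\Delta\}$ and by $\min\{\lambda_t,\Delta\}$ therefore gives, for every input,
\begin{align}
\max\{\lambda_{t+1},\Delta\}&\le\max\{\lambda_t,\Delta\}+\mu_t[g_t-p_t]_+,\label{eq:up}\\
\delta_{t+1}&\le\big[\delta_t-\mu_t(g_t-p_t)\big]_+.\label{eq:down}
\end{align}
By Lemma~\ref{lem:cancel}, on the constant input $\varepsilon$ the multiplier exceeds $1/\varepsilon$ in some round $t\le n$. Summing~\eqref{eq:up} gives
\begin{equation}\label{eq:mass}
\sum_{t<n}\mu_t[\varepsilon-p_t]_+\ge\frac1\varepsilon-\Delta\ge\frac1{2\varepsilon}.
\end{equation}

\emph{Step 2: choice of a window.} We choose $s\le n$, depending only on the rule, and run the instance of Lemma~\ref{lem:window} on $I=\{s,\dots,s+N-1\}$. That lemma gives $|I\setminus J|\le8R$. We claim that $s$ can be chosen so that $\lambda_t\ge\Delta$ in at least $N/2$ rounds of $J$.

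Suppose first that $\phi'(\Delta)<0$ and $\sum_{t<n}\mu_t|p_t|\ge1/(4\varepsilon)$. Since $\delta_1=\Delta\le1/(4\varepsilon)$ and $g_t\ge0$, inequality~\eqref{eq:down} gives $\delta_t=0$ for all $t\ge n$. The choice $s=n$ proves the claim.

In the remaining case, let $t_1$ be the first round with $p_{t_1}\le\varepsilon$. By~\eqref{eq:mass}, $t_1<n$. We have $p_t\le\varepsilon$ for all $t\ge t_1$, because $p_t$ is either nonincreasing or nonpositive. For either sign of $\phi'(\Delta)$, inequality~\eqref{eq:mass} now implies
\[
\sum_{t_1\le t<n}\mu_t\ge\frac1{4\varepsilon^2}.
\]
Take $s=\max\{t_1,N\}$. Terms with $t\ge s$ are at most $2\mu_s$. Terms with $t<s$ occur only if $s=N$, and are then at most $N\mu_s/t$. The sum is therefore at most $(T+N(1+\ln T))\mu_s\le2T\mu_s$. It follows that
\[
a:=\frac{\varepsilon\mu_s}2\ge\frac1{16\varepsilon T}=\frac{4\Delta}N .
\]
On $I\subseteq[s,2s]$ we have $\mu_s/2\le\mu_t\le2\mu_s$. Thus~\eqref{eq:down} gives $\delta_{t+1}\le[\delta_t-a]_+$ for $t\in J$, and $\delta_{t+1}\le\delta_t+4a$ for $t\in I\setminus J$.

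The nonnegative integer $\lceil\delta_t/a\rceil$ is at most $N/4+1$ at $t=s$. It rises by at most four in each round of $I\setminus J$. It never rises in a round of $J$, and it falls in every round of $J$ with $\delta_t>0$. Hence at most $N/4+1+32R$ rounds of $J$ have $\lambda_t<\Delta$. At least $3N/4-1-40R\ge N/2$ rounds of $J$ remain, which proves the claim.

\emph{Step 3: conclusion.} Lemma~\ref{lem:window} gives
\[
R\ge\frac N2\,\varepsilon\Delta=\frac{N^2}{128\,T}\ge\frac{144}{128}R,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ascent}(b)]
On nonnegative inputs the rule is linear: $\lambda_{t+1}=(1-\mu_t\theta_t)\lambda_t+\mu_tg_t$, with $\mu_t\theta_t\le1$. Let $k_t$ be its response to the constant input $1$. Since $\theta_t$ is nonincreasing, induction gives $\theta_tk_t\le1$, and so $k_t$ is nondecreasing.

Put $n=\lfloor T/2\rfloor$. On the instance of Lemma~\ref{lem:twophase} with $\varepsilon=b=0$, we have $\lambda_t\ge\gamma k_n$ for $t\ge n$. Hence
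\[
R\ge\frac T2\min\{\gamma^2k_n,\tfrac14\}=\min\{k_n/128,\ T/8\}.
\]
As $R<T/8$, we obtain $k_n\le128R$. Lemma~\ref{lem:cancel} then applies with $\varepsilon=(128R)^{-1/2}$, because $\varepsilon\ell_t=\varepsilon^2k_t\le1$ for $t\le n$. It gives $V\ge T/(3\sqrt{128R})\ge T/(34\sqrt R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ascent}(c)]
The linear part of the penalty will absorb the last term of Lemma~\ref{lem:ada}. A subtracted term plays a similar role in the exponential method of~\cite{YuLeeLee}.

Write $\mu=R\tau^2$, so that $\mu\tau^2T=1$. We have $g_t\in[0,2]$ and
\[
\lambda_{t+1}=\big[(1-1/T)\lambda_t+\mu(g_t-\tau)\big]_+ .
\]
Let $M=\max_{t\le T+1}\lambda_t$, $S=\sum_{t\le T}\lambda_t$ and $A=\sum_{t\le T}\lambda_tg_t$. Summing $\mu(g_t-\tau)\le\lambda_{t+1}-\lambda_t+\lambda_t/T$ gives
\begin{equation}\label{eq:Q}
Q_T\le\tau T+2M/\mu .
\end{equation}
Next, $\lambda_{t+1}^2\le(\lambda_t+\mu(g_t-\tau))^2$ and $(g_t-\tau)^2\le2g_t+\tau^2$. Summing over $t<k$, for any $k\le T+1$, yields
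\[
\frac{\lambda_k^2}{2\mu}+\tau\sum_{t<k}\lambda_t\le A+\mu Q_T+\frac12 .
\]
Use this once with $k=T+1$ and once with $\lambda_k=M$, and average. By~\eqref{eq:Q} and $\mu\tau T=1/\tau\le R$, we get
\[
A\ge\frac{M^2}{4\mu}+\frac{\tau S}2-2M-2R .
\]
On the other hand, $3(\sum_t\lambda_t^2)^{1/2}\le3\sqrt{MS}\le\tau S/2+9M/(2\tau)$. Since $\sqrt T\le R$, $\tau\le1$ and $\mu/\tau^2=R$, Lemma~\ref{lem:ada} gives
\[
\Reg\le5R+\frac{7M}\tau-\frac{M^2}{4\mu}\le103R-\frac{M^2}{8\mu}.
\]
This proves the regret bound. Since $\Reg\ge-2T$ and $R\le T$, it also gives $M\le29\sqrt{\mu T}$. Substitute this into~\eqref{eq:Q} and use $\tau T=\sqrt{T/\mu}=T^{3/4}R^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
(a) If $V>T/128$, the lower bound on $V$ follows from $\ln T\le\sqrt T$. So assume $V\le T/128$. By Lemma~\ref{lem:twophase}, $U=8V$ lies in $[\sqrt T,T/16]$.

If \textbf{C1} failed, the constant input $\varepsilon=U/T$ would give $\ell_t\le\Lambda(U)<1/\varepsilon$ for all $t\le T$. Lemma~\ref{lem:cancel} would then give $V\ge U=8V$, which is impossible.

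By \textbf{C1}, $\Lambda_U$ is constant beyond $U$. It therefore suffices to prove \textbf{C2} for $q\le U$ with $\Lambda_U(q)>0$. Apply Lemma~\ref{lem:twophase} with $\varepsilon=4U/T$ and $b=\Lambda_U(q)/16$. For $t<n$ we have $\Lambda(Q_t)<b\le\Lambda(q)$, so $\varepsilon t\le Q_t<q$. Thus $n-1\le T/4$. Since $\lambda_t$ is nondecreasing and $\gamma b\le1/4$,
\[
\sum_{t=1}^T\min\{\gamma\lambda_t,\tfrac14\}\ge\frac{3T}4\gamma b=\frac3{512}\sqrt T\,\Lambda_U(q).
\]
For $t\le n-2$ we have $\lambda_t=\Lambda_U(Q_t)$ and $Q_{t+1}-Q_t\ge\varepsilon$, so $\varepsilon\lambda_t\le\Phi_U(Q_{t+1})-\Phi_U(Q_t)$. The term $t=n-1$, if present, contributes at most $\varepsilon b\le1/4$. Hence $\varepsilon\sum_{t<n}\lambda_t\le\Phi_U(q)+1/4$, and the lemma gives
\[
\sqrt T\,\Lambda_U(q)\le\frac{512}3\Big(R+\frac14+\Phi_U(q)\Big)\le220\big(R+\Phi_U(q)\big).
\]
This is \textbf{C2}. It says that $\ln(R+\Phi_U)$ has derivative at most $K/\sqrt T$ almost everywhere. Together with \textbf{C1}, it gives
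\[
T\le\Phi_U(2U)\le R\,e^{2KU/\sqrt T}.
\]
Taking logarithms, with $U=8V$ and $K=220$, completes part (a).

(b) Put $q=Q_T/(3K)$. By monotonicity, $\lambda_t\le\Lambda_U(q)$ and $\sum_t\lambda_tg_t\ge3K\Phi_U(q)$. Lemma~\ref{lem:ada} gives
\[
\Reg+3K\Phi_U(q)\le3\sqrt T+3\sqrt T\,\Lambda_U(q).
\]
The regret bound follows from \textbf{C2}. Since $\Reg\ge-2T$ and $\Lambda_U\le\sqrt T$, the same inequality gives $3K\Phi_U(q)\le8T$. By \textbf{C1}, $\Phi_U(q)\ge(q-U)T/U$. Hence $Q_T=3Kq\le(3K+8)U$.
\end{proof}

\subsection{The Cost of No Violation of Constraints}

When the subgradients of $g$ have norm at least $r$ near the boundary of $\Xcal$, the algorithm of~\cite{Jenatton} can ensure $\sum_tg_t\le0$ with regret $O(T^{2/3})$. For fixed $r$, this was improved to $O(\sqrt T)$ with predetermined steps in~\cite{Hutchinson}. Our planar example limits the dependence on $r$.

\begin{corollary}
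Let $r\in(0,1/2]$. Consider the planar instances in which all subgradients of $g$ have norm at least $r$ wherever $g>-r/4$. Suppose that~\eqref{eq:ogd}, with predetermined steps and arbitrary multipliers, has regret at most $R$ and $\sum_tg_t\le0$ on all of them. Then $R\ge\sqrt T/(14r)$.
\end{corollary}

\begin{proof}
Take $\varepsilon=2r$ and $g=g^\varepsilon-\varepsilon/8$. Both this constraint and $\max\{\|x\|-1,-1/4\}$ satisfy the gradient condition, so Lemma~\ref{lem:wedge} applies. Put $Y=\sum_ty_t$. The least feasible value of $y$ is $1/4$, so $R\ge Y-T/4$. The condition $\sum_tg_t\le0$ gives $Y-T/4\ge Z/\varepsilon$. In particular $Y\ge T/4$, and the lemma gives $Z\ge T/(48R\varepsilon)$. Therefore $R^2\ge T/(48\varepsilon^2)=T/(192r^2)$.
\end{proof}

\section{Examples}

We now apply Theorem~\ref{thm:potential} to specific penalties, with $\sqrt T\le R\le T$. Let $\phi$ be differentiable, strictly convex and superlinear, with minimum zero. It induces the potential rule $\Lambda(q)=\arg\max_{\lambda\ge0}\{\lambda q-\phi(\lambda)\}$, whose integral is the conjugate $\phi^*$. Substituting $q=\phi'(\lambda)$ turns \textbf{C2} into
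\begin{equation}\label{eq:ode}
\sqrt T\,\lambda\le K\big(R+\lambda\phi'(\lambda)-\phi(\lambda)\big)\qquad\text{for }\Lambda(0)\le\lambda\le T/U,
\end{equation}
provided $\Lambda(0)\le T/U$. The differential inequality in~\cite{Jenatton} is a condition for one proof to work, and it requires at least quadratic growth. Inequality~\eqref{eq:ode} is necessary for every primal learner, and its best solutions grow more slowly than a quadratic.

\subsection{Power Penalties}

Fix $p>1$. Penalties proportional to $\lambda^{p/(p-1)}$ give $\Lambda(q)=cq^{p-1}$. Suppose that \textbf{C1} and \textbf{C2} hold, and put $q_0=\sqrt T/(2K)$. Since $\Phi_U(q_0)\le q_0\Lambda_U(q_0)$, condition \textbf{C2} gives $\sqrt T\Lambda_U(q_0)\le2KR$. Condition \textbf{C1} gives $\Lambda_U(q_0)\ge(T/U)(q_0/U)^{p-1}$. Together they imply $U\ge q_0(T/R)^{1/p}$.

Conversely, take $U=\sqrt T(T/R)^{1/p}$ and $c=T/U^p$. Then $\sqrt T\Lambda(q)\le R$ for $q\le\sqrt T$, and $\sqrt T\Lambda(q)\le p\Phi_U(q)$ for $\sqrt T\le q\le U$. So both conditions hold with $K=p$. The optimal violation of capped power rules at regret $O(R)$ is thus
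\[
\Theta\big(\min\{T,\ \sqrt T\,(T/R)^{1/p}\}\big),
\]
with constants depending on $p$. The quadratic case $p=2$ again gives $T/\sqrt R$.

\subsection{The Entropy Penalty}

Let $\lambda_0=R/\sqrt T$. Equality holds in~\eqref{eq:ode}, with $K=1$, for
\[
\phi(\lambda)=\sqrt T\big(\lambda\ln(\lambda/\lambda_0)-\lambda+\lambda_0\big).
\]
The induced rule is $\Lambda(q)=\lambda_0e^{q/\sqrt T}$, the exponential rule of~\cite{Sinha} with a different scale. It satisfies \textbf{C1} with $U=\sqrt T(1+\ln(T/R))$. By Theorem~\ref{thm:potential} and Lemma~\ref{lem:twophase}, this order of violation is optimal among all potential rules.

\section{Discussion}

\paragraph{Is there a better penalty?}
Within the descent--ascent scheme of~\cite{Jenatton} there is, provided the primal steps adapt to the data. Adding a linear term to the quadratic then gives all of the available improvement. The resulting algorithm has a larger violation than that of~\cite{Sinha}; its role is to show that the exponent $5/8$ is exact. Going lower requires leaving regular dual ascent, as the multiplicative update of the exponential rule does.

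\paragraph{Which methods are not covered?}
Our bounds concern the stated families and are not minimax bounds over all algorithms. Theorems~\ref{thm:ascent} and~\ref{thm:potential} do not apply to learners that process $\nabla f_t$ and $\nabla g$ separately. Theorem~\ref{thm:potential} does not apply to potentials that change with the round, or that subtract a tolerance before accumulating the violation, as in~\cite{Sarkar,YuLeeLee}. Lemmas~\ref{lem:cancel}--\ref{lem:twophase} hold for every multiplier rule and can be used to examine these variants.

\paragraph{Dimension, randomization and kinks.}
The masking argument uses a deterministic learner, a dimension of order $T$, and the freedom to select a subgradient at a kink in each round. If the constraint may vary with time, the term $2\gamma|\ip ux|$ in Lemma~\ref{lem:mask} can be replaced by $b_t\ip ux$, which removes the kink along $u$. For a fixed constraint, we leave open whether the $T^{5/8}$ bound persists for randomized learners or in bounded dimension.

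\end{document}
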